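# Faster stochastic linear programming by lazy updating of the scenario subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomised interior point method for stochastic linear programs with bounded variables, on an event tree with $N$ nodes and at most $n$ variables and equations per node. Accuracy $\varepsilon$ refers to both cost and feasibility. Work is the expected number of operations on real numbers, using fast matrix multiplication with exponent $\omega$.

For two-stage problems with at least $n^{2/3}$ scenarios the work is $\tilde O(Nn^{\rho}\log(1/\varepsilon))$, where $\rho<2.372$ is at most the Cohen–Lee–Song exponent for a single linear program. Up to logarithms, the coupled problem thus costs no more than solving each scenario subproblem once by their method. The same holds for multi-stage trees in which at most a fraction $n^{-2/3}$ of the nodes have children. For arbitrary trees we obtain the exponent $\omega/2+5/4$, where the best previous exponent was $\omega/2+3/2$. This also improves the dependence on the width for linear programs given with a tree decomposition.

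## 1 Introduction

The deterministic equivalent of a stochastic program consists of many small linear programs that are linked along a tree. Interior point methods (IPMs) can exploit this structure in their linear algebra [3, 12]. With $N$ nodes of size $n$, a Newton step costs $O(Nn^\omega)$ operations, and the classical analysis asks for $\tilde O(\sqrt{Nn})$ steps per digit of accuracy.

Colombo and Grothey [8] reduce the number of steps by a warm start. They estimate the first-stage decision on a reduced tree, solve every scenario subproblem for that estimate, and assemble the results into a starting point. They observe that this sweep over the subproblems can be expensive, and that in the multi-stage case the savings in time lag behind the savings in iterations. Their scheme suggests a benchmark. A stochastic program may consist of $N$ unrelated linear programs, so a sweep is the least one can expect to pay. *Can the whole problem be solved for the price of one sweep?*

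The known worst-case bounds fall short of this. Cohen, Lee and Song [7] solve one linear program of size $n$ with exponent $\max\{\omega,\,5/2-\alpha/2,\,13/6\}$, where $\alpha$ is the dual exponent of matrix multiplication; see also [5, 14]. For trees, the method of Dong, Lee and Ye [10] for small treewidth takes $\tilde O(Nn^3)$ operations per digit. Gu and Song [13] improved this to $\tilde O(Nn^{\omega/2+3/2})$, which is the best bound we know of. The method of [16] is also nearly linear in the number of blocks, but is designed for blocks of constant size.

Suppose that the problem is feasible, that its variables are bounded, and that $N_0$ nodes have children. We show that an $\varepsilon$-solution, as defined in Section 2, can be found in an expected number of real operations bounded by each of
$$\tilde O\big((Nn^{\rho}+\sqrt{NN_0}\,n^{5/2})\log(1/\varepsilon)\big)\qquad\text{and}\qquad \tilde O\big(Nn^{\omega/2+5/4}\log(1/\varepsilon)\big).$$
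Here $\rho$ is at most the exponent of [7]. The first bound answers the question when $N\ge n^{2/3}N_0$. The second holds for every tree, although it does not reach $\rho$. The matrices may differ from node to node, and no assumption on recourse or conditioning is made. The gains depend on fast matrix multiplication, and we make no claim about numerical stability.

Several ingredients come from earlier work. We use the robust central path of [7, 5], the dyadic refreshing rule of [15], and the search through a tree of random sketches of [10]. Batched updates of Schur complements appear in [9], delayed updates of an inverse in [19], and the embedding of several outputs in one linear system in [6].

The new component is a lazy representation of a scenario, or of a whole subtree. It reports the exact change of its Schur complement after a few rows have moved, while most of its factorisation is left untouched. We combine it with a formulation in which the iterate depends only on the current coefficients, so that no history has to be carried through the tree.

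Section 2 fixes the problem and the Newton step. Section 3 describes the scheme, which is analysed in Section 4. Section 5 evaluates the exponents and treats small treewidth, and Section 6 concludes.

## 2 Stochastic programming and interior point methods

Consider an event tree with $N\ge2$ nodes, $N_0$ of which have children. Node $v$ has parent $a(v)$, between $1$ and $n$ variables, and at most $n$ equations. The deterministic equivalent is
$$\min\sum_v\pi_vq_v^\top x_v\quad\text{s.t.}\quad T_vx_{a(v)}+W_vx_v=h_v,\quad 0\le x_v\le Re, \tag{1}$$
where $e$ is the vector of ones and the term $T_vx_{a(v)}$ is absent at the root. We assume that (1) is feasible, and write $q$ for its full cost vector. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point that

- satisfies the bounds,
- has cost at most $\mathrm{OPT}+\varepsilon R\|q\|_1$, and
- violates each equation $a^\top x=h$ by at most $\varepsilon(R\|a\|_1+|h|)$.

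We count arithmetic operations, comparisons, square roots and exponentials of real numbers. The symbol $\tilde O$ hides powers of $\log(Nn)$.

Let $\mathrm{MM}(r,p,p')$ be the cost of multiplying an $r\times p$ by a $p\times p'$ matrix. Let $\omega(a)$ be the exponent of $\mathrm{MM}(n^a,n,n)$, so that $\omega=\omega(1)<5/2$ and $\alpha=\sup\{a:\omega(a)=2\}$. As is customary, we omit the arbitrarily small constant that must be added to such exponents. They are invariant under permuting the three dimensions, and $\omega(a)$ is convex [17]. Inversion has exponent $\omega$. Partitioning into $r\times r$ blocks gives
$$\mathrm{MM}(r,p,p')=O(pp'r^{\omega-2})=O(pp'\sqrt r),\qquad r\le p,p'. \tag{2}$$
We define
$$\rho=\max\Big\{\omega,\ \min_{0\le a\le1}\max\big\{\tfrac32+a,\ \omega(a)+\tfrac{1-a}2\big\}\Big\}. \tag{3}$$
The choice $a=\min\{\alpha,2/3\}$ shows that $\rho\le\max\{\omega,5/2-\alpha/2,13/6\}$. Since $\omega(a)\ge2$, we also have $\rho\ge13/6$.

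### 2.1 Interior point methods

We first obtain a problem with a known central point. Map the variables affinely to $\xi\in[-1,1]^{d_0}$. Write each equation as two inequalities $\hat a_j^\top\xi\ge\hat b_j$, and divide it by $R\|a\|_1+|h|$, so that $\|\hat a_j\|_1+|\hat b_j|\le1$. Dividing the cost by $R\|q\|_1$ gives a cost vector $\hat c$ with $\|\hat c\|_1\le1$. With $\varepsilon'=\varepsilon/3$, consider
$$\min\ \varepsilon'\hat c^\top\xi+\sum_j\theta_j\quad\text{s.t.}\quad \hat a_j^\top\xi+\theta_j\ge\hat b_j,\quad\theta\ge0,\quad-e\le\xi\le e. \tag{4}$$
If a feasible point of (4) is within $\varepsilon'^2$ of optimal, then $\hat c^\top\xi$ exceeds the scaled optimum of (1) by at most $\varepsilon'$, and $\sum_j\theta_j\le3\varepsilon'$. It therefore gives an $\varepsilon$-solution.

From now on we write (4) as $\min\{c^\top x:Ax\ge b\}$, with slacks $s=Ax-b$ and dual constraints $A^\top y=c$, $y\ge0$. The matrix $A$ has full column rank and $M=O(Nn)$ rows. Each node owns $O(n)$ variables and rows, and its rows involve only its own variables and those of its parent.

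For a path parameter $t>0$, set
$$r_j=\frac{s_jy_j}{t}-1,\qquad \Phi(r)=\sum_j\cosh(\lambda r_j),\qquad\lambda=10\ln(6M),\qquad \eta=\frac1{1000\lambda},\qquad h=\frac{\eta}{100\sqrt M}.$$
We call $(x,y,t)$ *centred* if $s,y>0$, $A^\top y=c$ and $\Phi(r)\le3M$. In that case $\|r\|_\infty\le1/10$, and the duality gap is at most $2Mt$.

A centred point for $t_0=\lambda M$ is explicit. Take $\xi=0$ and $\theta_j=2t_0$. Give multiplier $1/2$ to each row that contains a variable $\theta_j$. Give multipliers $t_0\pm d_k/2$ to the two bounds on $\xi_k$, where $d_k=\varepsilon'\hat c_k-\frac12\sum_j\hat a_{jk}$. Then $\lambda\|r\|_\infty\le1$.

The step uses approximations $\bar s,\bar y,\bar t$. With $\bar r_j=\bar s_j\bar y_j/\bar t-1$ and $g_j=\sinh(\lambda\bar r_j)$, it is defined by
$$\Delta s=A\Delta x,\qquad A^\top\Delta y=0,\qquad \bar y_j\Delta s_j+\bar s_j\Delta y_j=-\bar t\,\eta\,\frac{g_j}{\|g\|},\qquad t^+=(1-h)t. \tag{5}$$
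Unmarked norms are Euclidean, and $1/\|g\|$ is read as $0$ if $g=0$. The next result is a version of the analysis in [7, 5, 15].

**Proposition 1.** *Let $(x,y,t)$ be centred, and let all of $s_j/\bar s_j$, $y_j/\bar y_j$, $t/\bar t$ and $t^+/\bar t$ lie in $[1-\eta,1+\eta]$. Then step (5) leads to a centred point, and $\|(\Delta s/\bar s,\Delta y/\bar y)\|\le2\eta$.*

*Proof.* We have $\|\bar r-r\|_\infty\le4\eta$, and so $\|\bar r\|_\infty\le0.11$. Put $p=\Delta s/\bar s$ and $p'=\Delta y/\bar y$. Since $\Delta s^\top\Delta y=0$,
$$\sum_j(1+\bar r_j)(p_j^2+p_j'^2)=\sum_j(1+\bar r_j)(p_j+p'_j)^2\le\eta^2/0.89.$$
This gives the norm bound, and with it positivity of the new point.

Expanding the new products gives $r^+=r-\eta g/\|g\|+\zeta$. The error $\zeta$ comes from the approximations, the term $\Delta s_j\Delta y_j$ and the change in $t$. It satisfies
$$\|\zeta\|\le10\eta^2+1.2h\sqrt M\le\eta/20.$$
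Every point $\tilde r$ on the segment from $r$ to $r^+$ therefore has $\lambda\|\tilde r-\bar r\|_\infty\le0.006$.

If $\|g\|\le\sqrt M$, then $\Phi(\bar r)\le M+\|g\|_1\le2M$, and hence $\Phi(r^+)\le3M$. Otherwise, the inequality $|\sinh(\lambda\tilde r_j)-g_j|\le0.01(|g_j|+1)$ gives $\|\sinh(\lambda\tilde r)-g\|\le0.02\|g\|$. By the mean value theorem,
$$\Phi(r^+)-\Phi(r)\le\lambda\eta\|g\|\,(-1+0.02+1.02/20)<0.\qquad\square$$

## 3 Decomposition scheme

We group the steps into *phases* of length $2^L$, where $\sqrt M\le2^L<2\sqrt M$. A phase starts with $\bar s=s$, $\bar y=y$ and $\bar t=t$. The value $\bar t$ stays fixed during the phase, which respects the hypothesis of Proposition 1. Each phase multiplies $t$ by at most $\exp(-\eta/100)$. Thus $\tilde O(\log(1/\varepsilon))$ phases suffice, and it remains to implement one of them.

To *refresh* row $j$ means to set $\bar s_j=s_j$ and $\bar y_j=y_j$, and to recompute $g_j$. Let $w=(s/\bar s,\,y/\bar y)$, a vector with two entries for each row. Write $w^k$ for its value after step $k$, and $\hat w^k$ for its value after the refreshes that follow that step. Thus $\hat w^0=e$. Put $\eta'=\eta/(2L+2)$.

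**Refreshing rule.** After step $k$, refresh row $j$ if there is an $\ell$ with $2^\ell\mid k$ such that

- row $j$ was not refreshed at steps $k-2^\ell+1,\dots,k-1$, and
- one of its two entries in $w^k-\hat w^{k-2^\ell}$ exceeds $\eta'$ in absolute value.

### 3.1 The iterate as the minimiser of a quadratic form

Let $\tau$ be the sum of $\eta/\|g\|$ over the steps taken so far in the phase. By (5), the quantity
$$\kappa_j=\bar y_js_j+\bar s_jy_j+\bar t\,\tau g_j \tag{6}$$
is constant between two refreshes of row $j$. We recompute it at each refresh. Equation (6) expresses $y_j$ in terms of $s_j$ and $\tau$. The condition $A^\top y=c$ then says that the current $x$ minimises the strictly convex function
$$c^\top x+\sum_j\frac{\tfrac12\bar y_js_j^2-(\kappa_j-\bar t\tau g_j)s_j}{\bar s_j},\qquad s=Ax-b. \tag{7}$$
So a step amounts to increasing the scalar $\tau$. A refresh changes one term of (7) and leaves the minimiser where it is.

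We arrange (7) on an *elimination tree*. This is a rooted tree with $O(N)$ nodes and depth $O(\log N)$. Each node carries a *bag* of variables, and the bags containing a given variable form a connected subtree. Each term of (7) is assigned to a node whose bag contains its variables.

By [4], a tree with $N$ vertices has a binary tree decomposition with $O(N)$ bags of at most six vertices and depth $O(\log N)$, computable in linear time. We use this in two ways.

- **Tree I.** Decompose the event tree. Assign the rows and costs of $v$ to a bag containing $v$ and $a(v)$.
- **Tree II.** Do the same for the $N_0$ nodes that have children. For each such $v$, split its leaf children into groups of at most $n$. Below a bag containing $v$, hang a balanced binary tree with one end node for each group, all its bags holding the variables of $v$. Attach each scenario leaf below the end node of its group, with its own variables and those of $v$ as its bag. Apart from the scenario leaves, this tree has $O(N_0+N/n)$ nodes.

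To locate the large changes in $w$, we form a nested family of subsets of its indices. Each node $\beta$ of the elimination tree has the set of all indices assigned to its subtree. This set is split into the sets of the children of $\beta$ and the set of its own indices. The latter is halved repeatedly down to singletons. The family has depth $O(\log M)$.

Draw independent random vectors $f_i\in\{-1,1\}^d$, with $d$ a sufficiently large multiple of $\log M$. The *sketch* of a set $\gamma$ is $\sigma_\gamma=\sum_{i\in\gamma}f_iw_i$.

We make all $w_i$ and $\sigma_\gamma$ additional variables. To (7) we add the squares of the residuals of their defining linear equations:

- the two entries of $w$ for row $j$ equal $s_j/\bar s_j$ and $y_j/\bar y_j$, with $y_j$ taken from (6);
- $\sigma_{\{i\}}=f_iw_i$;
- every other sketch is the sum of the sketches of its parts.

These equations are triangular and can be satisfied for any $x$. The function therefore remains strictly convex, and its minimiser consists of the correct $x$, $w$ and $\sigma$. Each new variable and equation is placed at the node it belongs to. The sketch of a node's set is also placed in the bag of its parent.

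Finally, we put $\tau$ and the constant $1$ into every bag as *parameters*. The function becomes a quadratic form $K=\sum_\beta K_\beta$, which is positive definite in the remaining variables. All bags have size $\tilde O(n)$.

Each $K_\beta$ is stored as a coefficient matrix with respect to a fixed list of $\tilde O(n)$ linear forms on the bag. The list contains the coordinates, the slacks $s_j$ of the node, and its sketch residuals. We need two operations on $K$.

- An **update** refreshes a row. It changes the coefficients among five listed forms: $s_j$, the two entries of $w$, and the two parameters.
- A **query** asks for one coordinate of the minimiser, for a given $\tau$.

### 3.2 One phase

**Algorithm 1** (one phase)

**Require:** a centred point $(x,y,t)$.

1. Initialise $\bar s,\bar y,\bar t,g,\kappa$, set $\tau=0$, and draw the vectors $f_i$. Build a current copy of $K$, and a delayed copy for each $\ell=0,\dots,L$.
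2. **For** $k=1,\dots,2^L$:
   - (a) Increase $\tau$ by $\eta/\|g\|$, and multiply $t$ by $1-h$.
   - (b) For each $\ell$ with $2^\ell\mid k$, descend through the nested family, one level at a time. Select a set if its sketches in the current copy and in copy $\ell$ differ by at least $\eta'\sqrt{d/2}$ in norm. Examine only the parts of selected sets.
   - (c) For the rows of the selected singletons, query $w$ in both copies and apply the refreshing rule. Adjust $\|g\|$.
   - (d) Update the current copy. Bring each copy $\ell$ with $2^\ell\mid k$ up to date, including its value of $\tau$.
3. Query all of $x$, and compute $s$ and $y$.

A node of Tree II can have up to $n$ children. Such a node will be stored so that one query returns its whole bag, including the sketches of all its children.

## 4 Theoretical analysis

### 4.1 Results for the outer iteration

Let $2^{\nu(k)}$ be the largest power of two dividing $k$.

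**Lemma 2.** *Under the refreshing rule, $\|\hat w^k-e\|_\infty\le\eta$ for all $k$, so that all iterates are centred. At step $k$, $O(L^24^{\nu(k)})$ rows are refreshed. If $2^\ell\mid k$, then $O(L^24^\ell)$ rows are refreshed at steps $k-2^\ell+1,\dots,k-1$, and*
$$\|w^k-\hat w^{k-2^\ell}\|^2=O(L^24^\ell).$$

*Proof.* Let row $j$ have been last refreshed at step $k_0\le k$, with $k_0=0$ if it never was. The interval $(k_0,k]$ splits into at most $2L+2$ intervals $(k'-2^\ell,k']$ with $2^\ell\mid k'$. The rule did not select $j$ at the end of any of them, so its entries changed by at most $\eta'$ over each. This proves the first claim, and Proposition 1 applies by induction.

Now fix an interval $(k-2^\ell,k]$ with $2^\ell\mid k$. On the rows not refreshed strictly inside it, $w^k-\hat w^{k-2^\ell}$ is a sum of $2^\ell$ relative steps. It therefore has norm at most $2\eta2^\ell$, and at most $(2\eta2^\ell/\eta')^2=O(L^24^\ell)$ rows are selected because of $\ell$. Summing over $\ell\le\nu(k)$ gives the second claim.

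For $i<\ell$, at most $2^{\ell-i}$ steps inside the interval have $\nu=i$. The number of refreshes inside it is thus
$$O\Big(L^2\sum_{i<\ell}2^{\ell-i}4^i\Big)=O(L^24^\ell).$$
Each refreshed row adds $O(1)$ to the squared norm. $\square$

**Lemma 3.** *With probability at least $1/2$, Algorithm 1 follows the refreshing rule exactly, and at each step $k$ it issues $\tilde O(1)$ batches of $\tilde O(4^{\nu(k)})$ updates or queries.*

*Proof.* The run defined by the rule is deterministic, so its vectors $w^k-\hat w^{k-2^\ell}$ do not depend on the $f_i$. There are polynomially many triples $(k,\ell,\gamma)$. By the Johnson–Lindenstrauss lemma for random signs [1] and a union bound, the following holds with probability at least $1/2$. For every triple, the squared norm of the difference of sketches, divided by $d$, is within a factor $2$ of the squared norm of $w^k-\hat w^{k-2^\ell}$ on $\gamma$.

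On this event we argue by induction on $k$. Every set containing an entry larger than $\eta'$ is selected, so step 2(c) reproduces the rule. Every selected set carries squared norm at least $\eta'^2/4$. Sets at one level are disjoint, so by Lemma 2 only $\tilde O(4^\ell)$ are selected per level. Lemma 2 also bounds the updates, including those accumulated for the delayed copies. $\square$

Step 3 is one further batch of size $\tilde O(4^L)$. As $\sum_k4^{\nu(k)}=O(M)$, a phase contains $\tilde O(M)$ updates and queries in total.

We shall partition the elimination tree into *cells*. A cell has *rate* $\varphi$ if its amortised cost is $\tilde O(\varphi\sqrt r)$ for a batch with $r$ operations in it or below it.

**Lemma 4.** *On the event of Lemma 3, $Z$ cells of rate $\varphi$ cost $\tilde O(\varphi\sqrt{ZNn})$ per phase.*

*Proof.* Each operation is counted in $O(\log N)$ cells. By the Cauchy–Schwarz inequality, a batch of size $\tilde O(4^\ell)$ costs $\tilde O(\varphi2^\ell\sqrt Z)$. At most $2^{L-\ell}$ steps have $\nu(k)=\ell$, and $2^L=O(\sqrt{Nn})$. $\square$

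### 4.2 Results for the cells

We now enlarge $n$ by a polylogarithmic factor, so that every bag and every list of forms has size at most $n$.

Let $B_\beta$ be the part of the bag of $\beta$ that is shared with its parent; at the root it consists of the parameters. Let $I_\beta$ be the rest of the bag. Block elimination computes, from the leaves upwards,
$$F_\beta=K_\beta+\sum_{\beta'\text{ child of }\beta}S_{\beta'},\quad P_\beta=(F_\beta)_{II}^{-1},\quad X_\beta=-P_\beta(F_\beta)_{IB},\quad S_\beta=(F_\beta)_{BB}+(F_\beta)_{BI}X_\beta. \tag{8}$$
The variables eliminated within a subtree occur nowhere else. Each $(F_\beta)_{II}$ is thus a Schur complement in a principal submatrix of a positive definite matrix, and is invertible. The minimiser $z$ satisfies $z_{I_\beta}=X_\beta z_{B_\beta}$.

Queries travel downwards, and each cell receives $z_B$ from its parent. Updates travel upwards, and each cell reports the change of its Schur complement in the factored form $Y^\top DY$. We call the number of rows of $Y$ the *rank* of the report. For $r$ updates in or below a cell, the rank will be at most $\min\{5r,n\}$.

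**Lemma 5.** *Let $H$ be a symmetric matrix on variables $(I,B)$ with $H_{II}\succ0$, and let the rows of $V$ be linear forms. Define*
$$\Gamma=V_IH_{II}^{-1}V_I^\top,\qquad\Psi=V_B-V_IH_{II}^{-1}H_{IB},\qquad S=H_{BB}-H_{BI}H_{II}^{-1}H_{IB}.$$
*Let $H^+=H+V_J^\top\Delta V_J$, where $J$ is a set of rows, $\Delta$ is symmetric and $H^+_{II}\succ0$. Then $D=\Delta(\mathrm{Id}+\Gamma_{JJ}\Delta)^{-1}$ exists and is symmetric, and*
$$\Gamma^+=\Gamma-\Gamma_{\cdot J}D\Gamma_{J\cdot},\qquad\Psi^+=\Psi-\Gamma_{\cdot J}D\Psi_J,\qquad S^+=S+\Psi_J^\top D\Psi_J. \tag{10}$$

*Proof.* We have $\det(\mathrm{Id}+\Gamma_{JJ}\Delta)=\det H^+_{II}/\det H_{II}\neq0$. The formula for $\Gamma^+$ is the Woodbury identity.

Fix $z_B$, minimise the new form over $z_I$, and put $p=Vz$. Stationarity gives $p=\Psi z_B-\Gamma_{\cdot J}\Delta p_J$. Hence $\Delta p_J=D\Psi_Jz_B$, which yields the formula for $\Psi^+$. The minimum value is
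$$z_B^\top Sz_B+p_J^\top\Delta\Gamma_{JJ}\Delta p_J+p_J^\top\Delta p_J=z_B^\top(S+\Psi_J^\top D\Psi_J)z_B.\qquad\square$$

A *dense cell* is a single node that stores $F_\beta$, $P_\beta$ and $X_\beta$ explicitly.

**Lemma 6.** *Dense cells have rate $n^2$, apart from an additional $\tilde O(Nn^\omega)$ operations per phase for all of them together.*

*Proof.* Computing the whole bag from $z_B$ costs $O(n^2)$, and this answers all queries at the node.

In a batch of updates, stack the reports of the children and the node's own changes into $Y^\top\Delta Y$. Here $Y$ has $r'$ rows, and $\Delta$ is block diagonal with blocks of size at most $n$.

If $r'\le n$, apply Lemma 5 to $F_\beta$, taking as forms the rows of $Y$ and the coordinates in $I_\beta$. For the coordinates, $\Gamma=P_\beta$ and $\Psi=X_\beta$. The updates of $F_\beta$, $P_\beta$ and $X_\beta$, and a report of rank $r'$, cost $O(\mathrm{MM}(r',n,n))=O(n^2\sqrt{r'})$ by (2).

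If $r'>n$, form the new $F_\beta$ explicitly, recompute (8), and report the difference of the Schur complements with $Y=\mathrm{Id}$. This costs $O(r'n^{\omega-1})$. A phase has $\tilde O(Nn)$ updates, each counted in $O(\log N)$ cells, so these costs sum to $\tilde O(Nn^\omega)$. $\square$

A *lazy cell* is an entire subtree with at most $G$ nodes, together with a threshold $u\le n$. Its boundary $B$ is that of its top node, and its other variables form $I$. Let $V$ collect all the listed forms of its nodes.

**Lemma 7.**

*(a) A lazy cell with $u=n$, or one without a parent, can be built in $\tilde O(Gn^\omega)$ operations and run at rate*
$$un+\sqrt G\,n^{3/2}+Gn^\omega/\sqrt u.$$

*(b) A lazy cell consisting of one node, with $u=n^a$, can be built in $O(n^\omega)$ operations and run at rate*
$$n^{1+a}+n^{\omega(a)-a/2}+n^{\omega-1/2}.$$

*Proof.* Let $\Gamma,\Psi,S$ be the matrices of Lemma 5 at the time the cell was last rebuilt. Let $U$ be the set of forms touched since then. We maintain a symmetric matrix $E$, indexed by $U$, such that the current matrices are
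$$\Gamma'=\Gamma-\Gamma_{\cdot U}E\Gamma_{U\cdot},\qquad\Psi'=\Psi-\Gamma_{\cdot U}E\Psi_U,\qquad S'=S+\Psi_U^\top E\Psi_U. \tag{11}$$
Between batches we keep $|U|\le u$.

*Updates.* Suppose a batch changes the coefficients on a set $J$ of $r$ forms by $\Delta$. Add $J$ to $U$, pad $E$ with zeros, and put
$$Y=\mathrm{Id}_{JU}-\Gamma_{JU}E.$$
Then $\Gamma'_{J\cdot}=Y\Gamma_{U\cdot}$ and $\Psi'_J=Y\Psi_U$. Compute $D=\Delta(\mathrm{Id}+Y\Gamma_{UJ}\Delta)^{-1}$. By (10), replacing $E$ with $E+Y^\top DY$ preserves all three identities (11). The report is $(Y\Psi_U)^\top D(Y\Psi_U)$, and has rank $r$. If $r\le u$ and $\Gamma_{JU}$ and $\Psi_U$ are available, this takes $O(\mathrm{MM}(r,u,n))=O(un\sqrt r)$ operations.

*Queries.* Compute $p=E\Psi_Uz_B$ in $O(un)$ operations. The requested values are $\Psi_Jz_B-\Gamma_{JU}p$.

The two parts differ in how $\Gamma$ is stored and how the cell is rebuilt.

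*(a)* Here $\Gamma$ can have $G^2n^2$ entries, and we do not form it. Instead we assemble the matrices $K_\beta$, compute (8) within the cell, and follow each listed form up to the top of the cell.

For a form $v$ listed at $\beta$, regarded as a row vector, put $v^\beta=v$. Recursively, pass $v^\beta_B+v^\beta_IX_\beta$, extended by zeros, to the parent of $\beta$. The substitution $\zeta_\beta=z_{I_\beta}-X_\beta z_{B_\beta}$ turns the quadratic form of the cell into
$$\sum_\beta\zeta_\beta^\top P_\beta^{-1}\zeta_\beta+z_B^\top Sz_B.$$
It turns $vz$ into $\sum_\beta v_I^\beta\zeta_\beta+\Psi_vz_B$, where the sum runs along the path of $v$ and $\Psi_v$ is the vector passed on by the top node. Consequently
$$\Gamma_{vv'}=\sum_{\beta\text{ on both paths}}v_I^\beta P_\beta(v_I'^{\beta})^\top. \tag{12}$$
We store $v_I^\beta$, $v_I^\beta P_\beta$ and $\Psi_v$ for all $v$ and $\beta$. The forms of one node need $O(\log N)$ products of $n\times n$ matrices, so building the cell costs $\tilde O(Gn^\omega)$.

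To obtain $\Gamma_{JU}$ from (12), do one product of dimensions $r\times n\times|U|$ for each depth in the cell. Keep the entries for which the two paths pass through the same node at that depth, and sum over the depths. For $r\le u$ this costs $\tilde O(un\sqrt r)$.

To obtain $\Gamma_{JU}p$ in a query, first accumulate $\sum_{v'\in U}p_{v'}v_I'^\beta P_\beta$ at every node on a path from $U$. This costs $\tilde O(un)$. Each requested value then costs $\tilde O(n)$. There are $r\le Gn$ distinct requests, so their cost is $\tilde O(\sqrt G\,n^{3/2}\sqrt r)$.

If a batch has $r\le u$, we process it as above and rebuild afterwards whenever $|U|>u$. This rebuilding does not change the Schur complement and needs no report. If $r>u$, we rebuild at once. A cell with a parent has $u=n$, and it then reports the explicit difference of Schur complements, with rank at most $n<r$.

In both cases, the batch sizes $r_1,r_2,\dots$ since the previous rebuilding sum to more than $u$. Hence $\sum_i\sqrt{r_i}>\sqrt u$, and rebuilding adds $Gn^\omega/\sqrt u$ to the rate.

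*(b)* Store $\Gamma$ and $\Psi$ explicitly. A batch of $r\le n$ queries costs $O(un+rn)=O((un+n^{3/2})\sqrt r)$.

Process every batch of updates through $E$. If afterwards $|U|=u'>u$, evaluate $\Gamma'$ and $\Psi'$ from (11), store them in place of $\Gamma$ and $\Psi$, and empty $U$. This costs $O(\mathrm{MM}(u',n,n))$, which also covers the processing of a final batch with $r>u$.

As before, $\sum_i\sqrt{r_i}\ge\sqrt{u'}$. With $u'=n^b$, the contribution to the rate is at most $n^{\omega(b)-b/2}$. This exponent is convex in $b$, so on $[a,1]$ it is largest at an endpoint. $\square$

### 4.3 Running times

We run Algorithm 1 with an operation budget. If it breaks down, exceeds the budget, or returns a point that is not centred, we repeat the phase with new random vectors. Checking the point costs $O(Nn^2)$. By Lemmas 2 and 3, the expected number of attempts is at most two, and the final output is always an $\varepsilon$-solution.

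Building all copies costs $\tilde O(Nn^\omega)$ per phase. It remains to choose the cells.

**Theorem 8.** *If (1) is feasible, an $\varepsilon$-solution can be computed in*
$$\tilde O\big((Nn^\rho+\sqrt{NN_0}\,n^{5/2})\log(1/\varepsilon)\big)$$
*expected operations. If $N\ge n^{2/3}N_0$, and in particular for two-stage problems with at least $n^{2/3}$ scenarios, this is $\tilde O(Nn^\rho\log(1/\varepsilon))$.*

*Proof.* Use Tree II. Make each scenario leaf a lazy cell as in Lemma 7(b), with $a$ attaining the minimum in (3). By Lemma 4, the leaves cost
$$\tilde O\big(N\,(n^{3/2+a}+n^{\omega(a)+(1-a)/2}+n^\omega)\big)=\tilde O(Nn^\rho)$$
per phase. Make the other $O(N_0+N/n)$ nodes dense cells. By Lemmas 4 and 6, they cost $\tilde O(\sqrt{NN_0}\,n^{5/2}+Nn^\omega)$ per phase. The last statement follows from $\rho\ge13/6$. $\square$

In a binary event tree, half of the nodes have children, and Theorem 8 gives only the exponent $5/2$. Lazy subtrees reduce the number of dense cells.

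**Theorem 9.** *If (1) is feasible, an $\varepsilon$-solution can be computed in $\tilde O(Nn^{\omega/2+5/4}\log(1/\varepsilon))$ expected operations, for any event tree.*

*Proof.* Use Tree I, and put $G=n^{5/2-\omega}$.

Suppose first that the elimination tree has more than $G$ nodes. Make a node a dense cell if its subtree has more than $G$ nodes. Make each remaining maximal subtree a lazy cell with $u=n$. Dense nodes of equal depth have disjoint subtrees, so there are $\tilde O(N/G)$ dense nodes. The tree is binary, so the number of lazy cells is also $\tilde O(N/G)$.

By Lemmas 6 and 7(a), every cell has rate $O(n^2)$, because $Gn^{\omega-1/2}=n^2$ and $G\le n$. By Lemma 4, a phase costs
$$\tilde O\big(n^2\sqrt{(N/G)\,Nn}+Nn^\omega\big)=\tilde O(Nn^{\omega/2+5/4}).$$

Suppose now that the tree has $N'\le G$ nodes, where $N'=\Theta(N)$. Make it a single lazy cell with $u=(N'n^{\omega-1})^{2/3}\le n$. Its rate is $O(un+\sqrt{N'}n^{3/2})$. A phase then costs $\tilde O(N^{7/6}n^{(4\omega+5)/6}+Nn^\omega)$. Since $N^{1/6}=O(n^{(5-2\omega)/12})$, the same bound follows. $\square$

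## 5 Values of the exponents and an application

Table 1 lists the exponents of $n$ in bounds that are nearly linear in $N$. The middle column uses $\omega<2.3714$ [2] and $\alpha>0.32$ [20]. The last column uses the bound $\omega\le9/4$ announced in [18]. For its last entry we take $a=0.779$ in (3), and bound $\omega(a)$ by convexity between $0.32$ and $1$.

| Method | $\omega<2.3714$ | $\omega\le9/4$ |
|---|---|---|
| Dong, Lee and Ye [10] | 3 | 3 |
| Gu and Song [13] | 2.686 | 2.625 |
| Theorem 9, any tree | 2.436 | 2.375 |
| Theorem 8, $N\ge n^{2/3}N_0$ | 2.372 | 2.280 |

*Table 1: Upper bounds on the exponent of the node size.*

Theorem 9 also applies outside stochastic programming. For $m$ variables and width $k$, the bound of [13] is $\tilde O(mk^{\omega/2+1/2})$ per digit.

**Corollary 10.** *Let $\min\{c^\top x:Ax=b,\ 0\le x\le Re\}$ be feasible, where $A$ has $m$ columns and full row rank. Join two rows if they share a column. Suppose that a tree decomposition of this graph is given, with $O(m)$ bags of size at most $k$. Then an $\varepsilon$-solution can be computed in $\tilde O(mk^{\omega/2+1/4}\log(1/\varepsilon))$ expected operations.*

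*Proof.* By duplicating bags, we may assume that the decomposition is binary and that each column is assigned to a bag of its own containing its support. Partition the tree into $O(m/k)$ connected pieces, each with at most $k$ bags and at most three incident edges [11].

A piece has at most $k$ columns and shares at most $3k$ rows with other pieces. Its remaining rows are supported on its own columns, so by the rank assumption there are at most $k$ of them.

Make each piece a node of an event tree. Its variables are its columns, together with one partial sum for each child and each row shared with that child. For each row of the piece, the contribution of its columns plus the partial sums of its children must equal the corresponding variable of the parent. If the row is not shared with the parent, this sum must equal the entry of $b$.

The partial sums of row $i$ are bounded by $R\|a_i\|_1$ in absolute value, and can be mapped affinely to $[0,R]$. This gives a problem (1) with $N=O(m/k)$ and $n=O(k)$. Each original row is a sum of $O(m)$ new equations, so it suffices to apply Theorem 9 with accuracy a small multiple of $\varepsilon/m$. $\square$

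## 6 Conclusions and future research

We have shown that a stochastic linear program with bounded variables and $N\ge n^{2/3}N_0$ can be solved, up to logarithmic factors, within the bound that [7] gives for one sweep over its subproblems. For arbitrary trees, the exponent of the node size falls by $1/4$ from the best previous value. Both results count real operations and use fast matrix multiplication. We have not implemented the method.

For arbitrary trees the benchmark of one sweep is not reached. In the proof of Theorem 9, rebuilding the lazy subtrees costs $N\sqrt G\,n^\omega$, while passing single updates through the dense cells costs $Nn^{5/2}/\sqrt G$. Removing the remaining factor $n^{(5-2\omega)/4}$ appears to require approximate Schur complements in the upper part of the tree. It would also be useful to know whether sharing $T$ and $W$ between scenarios, as in [8], lowers the exponent further.
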